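# Honeyword Generation from Inaccurate Password Models: The Asymptotic Minimax Flatness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Honeyword system hides each password among at most $k$ sweetwords. Its *flatness* is the probability that an attacker picks the password at the first attempt. Flatness against the strongest attacker can be computed when the real password distribution is given. A defender, however, has only candidate models, and all of them may be wrong. This paper determines asymptotically the best worst-case flatness that such a defender can guarantee. All generators are allowed, including password-dependent ones. The attacker knows the real distribution and the trained generator.

Suppose that there are $M$ models, each of min-entropy at least $H$ nats, and that the best of them has flatness at most $\epsilon$. Put $\alpha=1-e^{-H/M}$. Let $k\epsilon\to\infty$ and $\log k=o(H)$, and let the number of training passwords lie between $\epsilon^{-1/2}\log M$ and $e^{(1-\Omega(1))H}$. We prove that the minimax flatness is
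$$\Theta\big(\min\{\epsilon/\alpha,\ \sqrt{\epsilon}\}\big).$$
It is asymptotic to $\epsilon/\alpha$ when $\epsilon\ll\alpha^2$. It is asymptotic to $\sqrt{\epsilon/2}$ when $\alpha^2\ll\epsilon\ll1$ and the training set is much larger than $\epsilon^{-1/2}\log M$. The first value is attained by a new generator that uses no training data. When each user follows one of the models and the attacker knows which, the same generator attains the minimax flatness $(1+o(1))/(\alpha k)$, provided that $\alpha k\to\infty$ and $\log k=o(H)$.

## I. Introduction

Stolen password files often go unnoticed for months. The Honeyword system of Juels and Rivest [1] makes the theft detectable. The server stores each password together with $k-1$ decoys, called *honeywords*, and raises an alarm when a decoy is submitted. The stored words are called *sweetwords*. Detection works only if an attacker who reads the file cannot tell which sweetword is real.

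Su, Cheng, Li and Wang [2] analyzed this system against the strongest attacker, who knows the password distribution $P$ and the honeyword distribution $Q$. They derived a formula for flatness, related it to total variation, and measured how many samples common password models need. Their experiments take $P$ to be a model of the type being trained, because real passwords need not follow any such model.

This leaves the design question open. A defender has several models, none of them correct, and cannot evaluate the formula of [2] without knowing $P$. Sampling from the average of the models can lose a factor equal to their number. The best model may also differ from user to user. Huang, Bauer and Reiter [4] showed experimentally that honeywords weaken when the attacker identifies a user's password generator more accurately than the defender does.

We therefore ask: *if one of $M$ models would give flatness $\epsilon$, what flatness can the defender guarantee?*

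For learning in total variation, the analogous loss is a constant factor [6]. The comparison between flatness and total variation in [2] loses a factor $k$, and for large $k$ the answer for flatness turns out to be different. It depends on the min-entropy $H$ of the models through $\alpha=1-e^{-H/M}$.

The contributions are as follows.

- **A generator that competes with all models at once.** The *envelope generator* needs no training. Take any $P$, any number of guesses and any mixture of the models. Up to a collision term, the generator is at least as secure as sampling from that mixture and discarding a fixed fraction of the honeywords (Theorem 3). The retained fraction can be made $(1-o(1))\alpha$ when $k\to\infty$ and $\log k=o(H)$. It tends to one if also $M=o(H)$.

- **A guarantee for training with wrong models.** With $m$ training passwords, a learned mixture has expected flatness $O(\sqrt\epsilon+\log M/m)$, up to a collision term (Theorem 4). The size of the password space does not enter.

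- **Matching lower bounds for all generators.** Let $k\epsilon\to\infty$, $\log k=o(H)$ and $m\le e^{(1-\Omega(1))H}$, and let the trained generator be public. For the worst-case models, no scheme beats the order $\min\{\epsilon/\alpha,\sqrt\epsilon\}$. For small $\epsilon$, away from the crossover $\epsilon\asymp\alpha^2$, the leading constants match as well, given enough training data (Theorem 1).

- **The cost of an attacker who knows the user's model.** If $\alpha k\to\infty$ and $\log k=o(H)$, the minimax flatness in this situation is $(1+o(1))/(\alpha k)$ (Theorem 2).

## II. Background

Password spaces are finite, logarithms are natural, and $k,M\ge2$.

### A. Honeyword Generation Techniques

A *password-independent* technique samples honeywords from a fixed model, such as a List, Markov or PCFG model, or from a combination of these [3]. A *password-dependent* technique also looks at the real password. Examples are tweaking its characters [1] and rejecting samples whose length differs from its length [4]. The envelope generator is a rejection sampler of the second kind.

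### B. Existing Theoretic Results

Shuffle one sample of $P$ with $k-1$ independent samples of $Q$. Let $\epsilon_k(i;P,Q)$ be the best probability of finding the *position* of the real password within $i$ guesses, and write $\epsilon_k(P,Q)$ for $i=1$. This is the quantity computed in [2], [5].

Put $L=P/Q$ and
$$\varphi_i(u)=\mathbb E\min\{i,\mathrm{Bin}(k,u)\}.$$
The function $\varphi_i$ is nondecreasing and concave, since $\varphi_i'(u)=k\Pr[\mathrm{Bin}(k-1,u)<i]$. Let $\mathrm{top}_i(v)$ be the sum of the $i$ largest entries of a nonnegative vector $v$. We use the formula of [2] in the following form.

**Property 1.** For independent $y_1,\dots,y_k\sim Q$,
$$\begin{aligned}\epsilon_k(i;P,Q)&=P(Q=0)+\frac1k\,\mathbb E\,\mathrm{top}_i\big(L(y_1),\dots,L(y_k)\big)\\&=P(Q=0)+\frac1k\int_0^\infty\varphi_i\big(Q(L>s)\big)\,ds.\end{aligned}$$

*Proof.* A password outside the support of $Q$ is always recognized. For any other list $y$, the probability of seeing $y$ with the password in position $l$ is $\frac1kL(y_l)\prod_{l'}Q(y_{l'})$. This gives the first expression. The second follows from
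$$\mathrm{top}_i(v)=\int_0^\infty\min\{i,\#\{l:v_l>s\}\}\,ds.\tag{1}$$
∎

For $0<\beta\le1$, let $Q^\beta$ output a sample of $Q$ with probability $\beta$, and a recognizable blank otherwise. Property 1 gives
$$\epsilon_k(i;P,Q^\beta)=P(Q=0)+\frac1{\beta k}\int_0^\infty\varphi_i\big(\beta\,Q(L>s)\big)\,ds\ \le\ \frac{\epsilon_k(i;P,Q)}\beta .\tag{2}$$

If $Q'\ge\beta Q$ pointwise, an attacker can fill in the blanks so as to simulate $Q'$. Hence
$$\epsilon_k(i;P,Q')\le\epsilon_k(i;P,Q^\beta).\tag{3}$$
This is the decomposition argument used in [5].

We call $\beta$ the *efficiency*. By (3), the average of $M$ models has efficiency $1/M$ relative to each of them. If the models have disjoint supports, no fixed honeyword distribution has higher efficiency relative to all of them.

The closest work on learning is that of Chen et al. [7]. They study the tail of $P/Q$ for language models, including model selection and misspecified convex classes. Theorem 4 is in the same spirit, and its proof combines known tools. The main new results here are the envelope generator and the sharp lower bounds for arbitrary generators.

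## III. The Minimax Flatness

### A. Definition

**Definition 1.** A *generator* $W$ maps a password $x$ to a random set $S$ with $x\in S$ and $|S|\le k$. Its flatness function $\mathrm{Fl}_i(P,W)$ is the best probability of naming $x\sim P$ within $i$ guesses, given $S$, $P$ and $W$. In particular,
$$\mathrm{Fl}(P,W):=\mathrm{Fl}_1(P,W)=\sum_S\max_xP(x)W(S\mid x).\tag{4}$$

A procedure that outputs $k-1$ honeywords defines a generator once repetitions are removed. If no honeyword equals the password, then naming the password identifies its position. Therefore
$$\mathrm{Fl}_i\le\Pr[\text{position found in }i\text{ guesses}]+\Pr[\text{some honeyword equals }x],\tag{5}$$
where the first term refers to the best position-guessing attacker.

**Definition 2.** Let $Q_1,\dots,Q_M$ be models with $Q_j(x)\le e^{-H}$ for all $j,x$. A *scheme* receives $m$ independent samples of $P$ and outputs a generator $W$. The *minimax flatness* is
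$$\Psi=\sup_{Q_1,\dots,Q_M}\ \inf_{\text{scheme}}\ \sup_{P:\ \min_j\epsilon_k(P,Q_j)\le\epsilon}\mathbb E\,\mathrm{Fl}(P,W),$$
where $1/k\le\epsilon\le1$ and the first supremum also ranges over password spaces. For an attacker who knows which model the user follows, define
$$\Psi_0=\sup_{Q_1,\dots,Q_M}\ \inf_W\ \max_j\ \mathrm{Fl}(Q_j,W).$$

As in [2], the trained generator is public. The value $\Psi$ is nondecreasing in $M$ and $\epsilon$, and nonincreasing in $m$.

### B. Main Results

Asymptotic statements refer to an arbitrary sequence of parameters satisfying the stated conditions. Throughout, $\alpha=1-e^{-H/M}$.

**Theorem 1.** *Assume $k\epsilon\to\infty$, $\log k=o(H)$, and $m\le e^{(1-\kappa)H}$ for a fixed $\kappa\in(0,1)$.*

*(a) If $\epsilon/\alpha^2\to0$, then $\Psi=(1+o(1))\,\epsilon/\alpha$. This value is attained without training data.*

*(b) If $\epsilon\to0$, $\epsilon/\alpha^2\to\infty$ and $m\sqrt\epsilon/\log M\to\infty$, then $\Psi=(1+o(1))\sqrt{\epsilon/2}$.*

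*(c) If $m\ge\epsilon^{-1/2}\log M$, then $\Psi=\Theta(\min\{\epsilon/\alpha,\sqrt\epsilon\})$.*

**Theorem 2.** *If $\alpha k\to\infty$ and $\log k=o(H)$, then $\Psi_0=(1+o(1))/(\alpha k)$.*

Sections IV and V prove the upper bounds. Section VI proves the lower bounds.

## IV. Generation without Training Data

### A. The Envelope Generator

Let $\bar Q=\frac1M\sum_jQ_j$, and let $\Delta$ be the probability simplex in $\mathbb R^M$. Associate with each password the vector
$$q(x)=\frac{(Q_1(x),\dots,Q_M(x))}{M\bar Q(x)}\in\Delta .$$
If $\bar Q(x)=0$, let $q(x)$ be any fixed point of $\Delta$.

Honeywords with exactly the same vector as the password would be ideal, but there may be none. The generator instead draws a random upper envelope $w$ of a scaled copy of $q(x)$. It then samples honeywords that lie under the same envelope.

> **Algorithm 1 (envelope generator).** Parameters: $a\in(0,1)$ and $B>0$. Input: password $x$.
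>
> 1. Draw $z$ uniformly from $\Delta$. Set $w=a\,q(x)+(1-a)z$.
> 2. Let $A_w=\{y: a\,q(y)\le w\text{ in every coordinate}\}$.
> 3. Produce each of the $k-1$ honeywords independently as follows. Draw $y\sim\bar Q$. Accept it if $y\in A_w$, and otherwise accept it with probability $1/(B+1)$. Repeat until a word is accepted.

The algorithm only samples and evaluates the models. Each honeyword takes at most $B+1$ draws in expectation. Given $w$, a honeyword has distribution
$$D_w(y)=\bar Q(y)\,\frac{\mathbf 1[y\in A_w]+1/B}{Z_w},\qquad Z_w=\bar Q(A_w)+1/B.$$
In particular, $D_w\le(B+1)\bar Q$.

### B. Theoretical Calculation

**Theorem 3.** *Let $W$ be the envelope generator for models of min-entropy at least $H$. Put*
$$K=(1-a)^{-(M-1)},\qquad\beta=\frac a{1+K/B}.$$
*For every distribution $P$, every mixture $Q=\sum_j\theta_jQ_j$ with $\theta\in\Delta$, and every $i\le k$,*
$$\mathrm{Fl}_i(P,W)\ \le\ \epsilon_k(i;P,Q^\beta)+k(B+1)e^{-H}\ \le\ \frac{\epsilon_k(i;P,Q)}\beta+k(B+1)e^{-H}.$$
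*Moreover, given the password, any fixed word is chosen as a honeyword with probability at most $k(B+1)e^{-H}$.*

*Proof.* The last statement follows from $D_w\le(B+1)\bar Q$. By (2) and (5), it remains to bound the position-guessing probability by $\epsilon_k(i;P,Q^\beta)$.

We reveal $w$ to the attacker and concede every password with $Q(x)=0$. Set $L=P/Q$ where $Q>0$, and $L=0$ elsewhere.

Let $dw$ be the uniform probability measure on $\Delta$. The set $\{w\in\Delta:w\ge a\,q(x)\}$ equals $a\,q(x)+(1-a)\Delta$. Its measure is $1/K$, *whatever $x$ is*. (The same shrunken simplex appears in Blum and Kalai's analysis of universal portfolios [8].) Hence, given $x$, the envelope has density $K\,\mathbf 1[x\in A_w]$.

By the Bayes calculation in Property 1, the success probability on the passwords not conceded is at most
$$I=\frac1k\int\mathbb E_{y_1,\dots,y_k\sim D_w}\ \mathrm{top}_i\left(L(y_l)\,\frac{K\,\mathbf 1[y_l\in A_w]\,Q(y_l)}{D_w(y_l)}\right)_{l\le k}dw .$$

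Since $Q(y)=M\bar Q(y)\langle\theta,q(y)\rangle$, the fraction factors as $\rho(w)\,r_w(y_l)$, where
$$\rho(w)=\frac{KZ_wM\langle\theta,w\rangle}a,\qquad r_w(y)=\mathbf 1[y\in A_w]\cdot\frac B{B+1}\cdot\frac{a\langle\theta,q(y)\rangle}{\langle\theta,w\rangle}.$$
The definition of $A_w$ ensures $0\le r_w\le1$.

We need two identities. The first is
$$\int\rho(w)D_w(y)r_w(y)\,dw=\int K\,\mathbf 1[y\in A_w]\,Q(y)\,dw=Q(y).\tag{6}$$
For the second, note that $K\bar Q(A_w)$ is the density of $w$ when $x\sim\bar Q$. In that case both $q(x)$ and $z$ have mean $(1/M,\dots,1/M)$, and so does $w$. Thus
$$\int\rho(w)\,dw=\frac Ma\left(\frac1M+\frac KB\cdot\frac1M\right)=\frac1\beta .\tag{7}$$

The function $\mathrm{top}_i$ is convex and positively homogeneous. So $I$ can only increase if each $r_w(y_l)$ is replaced by an independent Bernoulli variable with that mean. Formula (1) then gives
$$I\le\frac1k\int_0^\infty\!\!\int\rho(w)\,\varphi_i\Big(\sum_{y:L(y)>s}D_w(y)r_w(y)\Big)\,dw\,ds .$$

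By (7), $\beta\rho$ is a probability density. Jensen's inequality for the concave function $\varphi_i$, together with (6), yields
$$I\le\frac1{\beta k}\int_0^\infty\varphi_i\big(\beta\,Q(L>s)\big)\,ds.$$
Adding $P(Q=0)$ gives the expression in (2). ∎

**Corollary 1.** *If $k\to\infty$ and $\log k=o(H)$, then $\Psi\le(1+o(1))\epsilon/\alpha$ for every $m\ge0$, and $\Psi_0\le(1+o(1))/(\alpha k)$.*

*Proof.* Take $B=e^H/k^3$ and $a=1-e^{-(H-4\log k)/M}$. Then $K/B\le1/k$. Concavity of $1-e^{-u}$ gives $a\ge(1-o(1))\alpha$. The collision term is $O(k^{-2})$, whereas $\epsilon\ge1/k$ and $\epsilon_k(Q_j,Q_j)=1/k$. ∎

### C. Further Discussion

The generator depends on neither $P$ nor $\theta$. Suppose that the attacker holds arbitrary side information $Z$ about the user, independent of the generator's coins. Applying Theorem 3 to each conditional distribution $P_Z$ bounds the first-guess success probability by
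$$\frac1\beta\,\mathbb E_Z\min_{\theta\in\Delta}\epsilon_k\Big(P_Z,\sum_j\theta_jQ_j\Big)+k(B+1)e^{-H}.$$
The benchmark here is a defender who sees $Z$ and picks the best mixture separately for each user.

**Example 1.** Suppose that each user employs one of $M=10$ password-manager configurations, each with at least 64 bits of min-entropy, and that the attacker knows which. Let $k=20$.

Sampling from the average can have flatness $(1-0.9^{20})/2\approx0.44$. Algorithm 1 with $a=0.72$ and $B=10^6$ has $\beta>0.65$. Its flatness is therefore below $0.077$, however the configurations overlap. The ideal value is $0.05$. A guess made without the file hits a honeyword with probability below $2\times10^{-12}$.

## V. Generation with Training Data

When $M$ is much larger than $H$, the efficiency $\alpha\approx H/M$ is small, and training can help. We use the Soft-Bayes update of Orseau, Lattimore and Legg [9].

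> **Algorithm 2.** Parameter: $\gamma>0$. Input: samples $x_1,\dots,x_m$, with $m\ge1$.
>
> 1. Set $\ell=(\log M)/m$, $\mu=\ell/\gamma$ and $\theta^1=(1/M,\dots,1/M)$.
> 2. For $t=1,\dots,m$, let $\hat Q_t=\sum_j\theta^t_jQ_j$ and $R_{t,j}=Q_j(x_t)/\hat Q_t(x_t)$, with $0/0=1$. Set $\theta^{t+1}_j=\theta^t_j(1+\mu R_{t,j})/(1+\mu)$.
> 3. Sample honeywords independently from $\hat Q=\frac1m\sum_t\hat Q_t$.

**Theorem 4.** *For every $P$ with $\min_j\epsilon_k(P,Q_j)\le\epsilon$,*
$$\mathbb E\,\epsilon_k(P,\hat Q)\le(1+\gamma)\left[\sqrt{\frac{k\epsilon}{2k-1}}+\frac1\gamma\Big(\epsilon+\frac{\log M}{2m}\Big)\right].$$

*Proof.* Fix $j$ with $\epsilon_k(P,Q_j)\le\epsilon$. Put $L=P/Q_j$, $\hat L=P/\hat Q$ and $R=Q_j/\hat Q$. The first two ratios may be infinite.

*Step 1: $R$ is rarely large.* The weights stay positive and sum to one. Since $\theta^{m+1}_j\le1$,
$$\sum_t\log(1+\mu R_{t,j})\le m\log(1+\mu)+\log M.$$
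The sample $x_t$ is independent of $\hat Q_t$, and $u\mapsto\log(1+c/u)$ is convex for $c\ge0$. Therefore
$$\mathbb E\,\mathbb E_P\log(1+\mu R)\le\mu+\ell.\tag{8}$$
This is a finite-sample form of the inequality $\mathbb E_PR\le1$ for the log-optimal mixture [10].

*Step 2: $L$ is rarely large.* Let $s=(1+\gamma)k\epsilon$. By Property 1 and Markov's inequality, all honeywords drawn from $Q_j$ satisfy $L\le s$ with probability at least $\gamma/(1+\gamma)$. If the password also has $L>s$, the attacker wins. Hence
$$P(L>s)\le\epsilon(1+\gamma)/\gamma.\tag{9}$$

*Step 3: bounding the flatness.* For independent copies of a nonnegative variable $Y$ with quantile function $F^{-1}$, Cauchy–Schwarz gives the classical bound [11]
$$\frac1k\,\mathbb E\max_{l\le k}Y_l=\int_0^1F^{-1}(u)u^{k-1}du\le\sqrt{\frac{\mathbb EY^2}{2k-1}}.$$
For any $\tau>0$, the right side is at most $\mathbb EY^2/\tau+\tau/(8k-4)$.

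Apply this to $Y=\hat L\,\mathbf 1[\hat L\le\tau]$ under $\hat Q$. For the part with $\hat L>\tau$, bound the maximum by the sum. Property 1 gives
$$\epsilon_k(P,\hat Q)\le\frac\tau{8k-4}+\mathbb E_P\min\{1,\hat L/\tau\}.$$

Take $\tau=s\sigma$ with $\sigma>0$. On $\{L\le s\}$ we have $\hat L/\tau\le R/\sigma$. Concavity of the logarithm and the inequality $\log(1+u)\ge2u/(2+u)$ give
$$\min\{1,R/\sigma\}\le\frac{\log(1+\mu R)}{\log(1+\mu\sigma)}\le\Big(\frac1{\mu\sigma}+\frac12\Big)\log(1+\mu R).$$
Combining this with (8) and (9),
$$\mathbb E\,\epsilon_k(P,\hat Q)\le(1+\gamma)\left[\frac{k\epsilon\sigma}{8k-4}+\frac1\sigma+\frac\ell{2\gamma}+\frac\epsilon\gamma\right].$$
Minimizing over $\sigma$ completes the proof. ∎

By (5), passing from positions to passwords adds at most $ke^{-H}$. Taking $\gamma=1$ and using Corollary 1 proves the upper bound in Theorem 1(c). Letting $\gamma\to0$ slowly enough proves the upper bound in Theorem 1(b).

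**Example 2.** Consider all Markov models with $d$ transition probabilities, on passwords of length $n$ over $c$ symbols. Round each transition probability up to a positive multiple of $1/(nc)$, and renormalize. This leaves at most $(nc)^d$ models, and each password keeps at least a $1/e$ fraction of its probability.

By (2), (3) and Theorem 4, training gives
$$\mathbb E\,\epsilon_k(P,\hat Q)=O\big(\sqrt\epsilon+d\log(nc)/m\big),$$
where $\epsilon$ is the flatness of the best Markov model. The real distribution need not be Markov. This is a sample bound only, since the enumeration takes exponential time.

## VI. Lower Bounds for All Generators

In this section $k\to\infty$ and $\log k=o(H)$. The password space is $\{1,\dots,N\}$ with $N=\lceil k^2e^H\rceil$, and $J$ is uniform on $\{1,\dots,M\}$.

A *list weighting* is a probability vector $\lambda\in\mathbb R^N$ with at most $k$ nonzero entries. For any generator, each nonzero vector $W(S\mid\cdot)$ is a multiple of a list weighting, and
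$$\sum_S\sum_xW(S\mid x)=N.\tag{10}$$
By (4), a bound for all list weightings therefore gives a bound for all generators.

### A. Removing the Value of Training Data

The first lemma turns a matrix into an instance in which samples reveal almost nothing about which model is good. The real distribution is sparse where the good model is large, and its low moments hide this sparsity.

For $V\in[2,k]^{M\times N}$ and independent uniform variables $U_x\in[0,1]$, define
$$\Phi_j(\lambda)=\mathbb E\max_x\ \lambda_xV_{j,x}\mathbf 1[U_x\le1/V_{j,x}],\qquad\Phi(V)=\min_\lambda\mathbb E\,\Phi_J(\lambda).$$
The minimum is over list weightings.

**Lemma 1.** *Let $m\le e^{(1-\kappa)H}$ for a fixed $\kappa\in(0,1)$. If every row of $V$ has average at most $t$, where $(t+1)/(k-1)\le\epsilon$, then*
$$\Psi\ge(1-o(1))\Phi(V)-o(1/k).$$

The proof is in Appendix A. When $k\epsilon\to\infty$, the condition eventually holds for $t=3+(1-\eta)k\epsilon$ with any fixed $\eta>0$.

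### B. Two Families of Models

The first family shows that the envelope generator uses the available entropy optimally.

**Lemma 2.** *Fix $\eta\in(0,1/10)$. Assume that $H/M$ is bounded and that $p\in(0,1]$ satisfies $\alpha pk\to\infty$. Then there are a constant $b$ and, eventually, a matrix $g\in[0,b]^{M\times N}$ with all row averages in $[\alpha/2,(1+\eta)\alpha]$ such that every list weighting satisfies*
$$\mathbb E\max_x\ \lambda_xg_{J,x}\mathbf 1[U_x\le p]\ \ge\ \frac{1-9\eta}k .$$

The second family matches the constant in Theorem 4.

**Lemma 3.** *Fix $\eta\in(0,1/10)$. Assume $\epsilon\to0$, $k\epsilon\to\infty$, $M\sqrt\epsilon/H\to\infty$ and $M\le\lceil kH\rceil$. Then eventually there is $V\in[2,k]^{M\times N}$ with row averages at most $3+(1-\eta)k\epsilon$ and*
$$\Phi(V)\ge(1-\eta)^3\sqrt{\epsilon/2}.$$

The proofs are in Appendices B and C.

### C. Proofs of the Main Theorems

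*Proof of Theorem 2.* The upper bound is Corollary 1. For the lower bound, pass to a subsequence on which either $\alpha\to1$ or $H/M$ is bounded. In the first case, a uniform guess already succeeds with probability at least $1/k$.

In the second case, apply Lemma 2 with $p=1$, and let $Q_j$ be the normalized $j$-th row of $g$. Then
$$\frac{g_{j,x}}{(1+\eta)\alpha N}\le Q_j(x)\le\frac{2b}{\alpha N}\le e^{-H}.$$
By (4) and (10), every generator satisfies
$$\mathbb E\,\mathrm{Fl}(Q_J,W)\ge\frac{1-9\eta}{(1+\eta)\alpha k}.$$
Let $\eta\to0$. ∎

*Proof of Theorem 1.* Only the lower bounds remain.

(a) We again pass to a subsequence. If $\alpha\to1$, let every entry of $V$ equal $t=(1-\eta)k\epsilon$. The function $\Phi_j$ is convex and symmetric, so equal weights on $k$ passwords minimize it. Thus
$$\Phi(V)=\frac tk\big(1-(1-1/t)^k\big)=(1-\eta-o(1))\epsilon,$$
because $\epsilon\to0$.

If $H/M$ is bounded, put $\sigma=(1-2\eta)k\epsilon/\alpha$ and $p=1/(2+\sigma b)$. Here $b$ is the constant of Lemma 2, which depends only on $\eta$. Then $\alpha pk=\Theta(\alpha^2/\epsilon)\to\infty$.

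Take $g$ from Lemma 2 and set $V=2+\sigma g$. Its entries eventually lie in $[2,k]$, and its row averages are at most $2+(1-\eta)k\epsilon$. Since $1/V_{j,x}\ge p$,
$$\Phi(V)\ge\frac{\sigma(1-9\eta)}k\ge(1-11\eta)\frac\epsilon\alpha .$$
In both cases, apply Lemma 1 and let $\eta\to0$.

(b) Here $\alpha\to0$, so $\alpha\sim H/M$ and $M\sqrt\epsilon/H\to\infty$. The latter remains true after replacing $M$ by $\min\{M,\lceil kH\rceil\}$. Apply Lemmas 3 and 1, and let $\eta\to0$.

(c) Write $\psi=\min\{\epsilon/\alpha,\sqrt\epsilon\}$, and suppose that $\Psi/\psi\to0$ on a subsequence. Put $M'=\min\{M,\lceil H/\sqrt\epsilon\rceil\}$. Then
$$\alpha':=1-e^{-H/M'}=\Theta(\max\{\alpha,\sqrt\epsilon\}).$$
Choose $\omega\to\infty$ so slowly that $k\epsilon/\omega\to\infty$ and $\omega\Psi/\psi\to0$. Part (a) applies to the parameters $M'$ and $\epsilon/\omega$. By monotonicity,
$$\Psi\ge(1-o(1))\frac{\epsilon}{\omega\alpha'}=\Omega(\psi/\omega),$$
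a contradiction. ∎

## VII. Discussion and Limitations

### A. Interpretation of the Results

A defender has two resources for coping with model uncertainty: the entropy of the passwords and the training data. Theorem 1 shows that, in its worst-case regime, the better of the two can be used alone at a constant-factor cost.

If $M\ll H/\sqrt\epsilon$ and $\epsilon\to0$, looking at the password is optimal. Even $e^{(1-\kappa)H}$ samples do not improve the leading term.

If $M\gg H/\sqrt\epsilon$ and $\epsilon\to0$, a learned password-independent mixture is optimal, given the sample size in Theorem 1(b). Looking at the password then does not improve the leading term.

### B. Limitations of the Upper Bounds

The asymptotically optimal choice of $B$ is exponential in $H$. Theorem 3 gives the guarantee for smaller budgets, but we do not prove that its running time is optimal.

Human passwords have low min-entropy, so the collision term can make Theorem 3 vacuous for them. The position-guessing bound in its proof still holds, and the actual collision probability can be substituted in (5). No experiments on leaked passwords were performed.

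The guarantees concern flatness. We make no claim about the success-number metric of [2].

### C. Limitations of the Lower Bounds

The hard models are random constructions, and particular model families may be easier. The leading constant of $\Psi$ remains open at the crossover $\epsilon\asymp\alpha^2$ and for constant $\epsilon$.

The lower bounds require a public generator and at most $k$ sweetwords. They do not cover a secret pool of other users' passwords [14], or very large implicit honeyword sets [15].

## VIII. Conclusion

We studied honeyword generation against the strongest attacker when the defender's models may all be wrong. In the regime of Theorem 1(c), the minimax flatness has order $\min\{\epsilon/(1-e^{-H/M}),\sqrt\epsilon\}$. Explicit generators attain the leading constants in the two limits of Theorem 1(a) and (b). The envelope generator also attains the asymptotic minimax flatness against an attacker who knows each user's model, under the conditions of Theorem 2.

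## Appendix A. Proof of Lemma 1

We use Poissonization and moment matching, standard tools in distribution estimation (see, e.g., [12]). Every fixed power of $k$ is $e^{o(H)}$.

Let $Q_j$ be the normalized $j$-th row of $V$. Then $Q_j(x)\le k/(2N)\le e^{-H}$. We may assume $m=\lfloor e^{(1-\kappa)H}\rfloor$.

*Distributions with equal moments.* Let $r=\lceil1/\kappa\rceil$. Let $f_1,\dots,f_r$ be the Lagrange basis polynomials for the nodes $1,\dots,r$, and let $C\ge1$ be a common Lipschitz constant for them on $[0,1]$. Put $\delta=1/(4rk)$ and $\Lambda=Ck/\delta=O(k^2)$. For $v\in[2,k]$, define
$$c_l(v)=\delta+f_l(0)-f_l(v/\Lambda)\in[0,2\delta].$$

Let $\tau_v$ be the distribution that takes the value

- $v$ with probability $1/v$;
- $l\Lambda$ with probability $c_l(v)/(l\Lambda)$, for $l=1,\dots,r$;
- $0$ otherwise.

Call the values $l\Lambda$ *exceptional*. For $T\sim\tau_v$ and any polynomial $f$ of degree less than $r$, Lagrange interpolation gives
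$$\mathbb E[Tf(T/\Lambda)]=f(v/\Lambda)+\sum_lc_l(v)f(l)=f(0)+\delta\sum_lf(l).$$
So the first $r$ moments do not depend on $v$. In particular, $\mathbb ET=1+1/(4k)$. Exceptional values contribute at most $1/(2k)$ to this mean.

*The real distribution.* Draw $J$, and then independent $T_x\sim\tau_{V_{J,x}}$. Put $Z=\sum_xT_x$, and $P=T/Z$ when $Z>0$. Let $Z'$ be the sum of the exceptional values. By Chebyshev's inequality, with probability $1-e^{-\Omega(H)}$,
$$|Z-N|\le N/k\quad\text{and}\quad Z'\le N/k.\tag{11}$$
At nonexceptional points, $P/Q_J\le tN/Z$. So under (11), Property 1 gives
$$\epsilon_k(P,Q_J)\le\frac{tN}{kZ}+\frac{Z'}Z\le\frac{t+1}{k-1}\le\epsilon .$$

*The samples.* Put $\mu=4m/N\le4e^{-\kappa H}$, and draw independent counts $n_x\sim\mathrm{Poisson}(\mu T_x)$. Let $G$ be the event that (11) holds and $\sum_xn_x\ge m$. Then $\Pr[G]=1-e^{-\Omega(H)}$.

Arrange the counted passwords in random order and give the first $m$ to the scheme. Use an arbitrary input if there are fewer than $m$. Conditional on $T$ and on a total of at least $m$, these are independent samples of $P$.

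Let $W$ be the scheme's output, and put $F=\sum_S\max_xT_xW(S\mid x)$. Since $F\le Z\le Nr\Lambda$, the scheme's worst-case expected flatness is at least
$$\mathbb E\Big[\frac FZ\,\mathbf 1_G\Big]\ge\frac{\mathbb EF}{(1+1/k)N}-e^{-\Omega(H)}.\tag{12}$$

*The counts hide $J$.* Under $\tau_v$, a count equals $i$ with probability
$$\sum_{l\ge0}(-1)^l\,\frac{\mathbb E(\mu T)^{i+l}}{i!\,l!}.$$
For two values of $v$, the resulting distributions have $\ell_1$ distance at most
$$\sum_{d>r}\frac{(2\mu r\Lambda)^d}{d!}\le e^{-(\kappa-o(1))(r+1)H}.$$
Sum over the $N$ passwords and use $\kappa(r+1)\ge1+\kappa$. The joint law of $(J,n)$ is then within $e^{-\Omega(H)}$ in total variation of the product of its marginals. The same holds for $(J,W)$.

*The attacker's success.* Given $(J,n)$, the variables $T_x$ are independent of one another and of $W$. If $n_x\ge1$, then $T_x\ne0$, so $T_x\ge V_{J,x}$. If $n_x=0$, Bayes' rule gives $T_x=V_{J,x}$ with probability at least $e^{-\mu k}/V_{J,x}$.

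Thus $T$ stochastically dominates the vector $(V_{J,x}\mathbf 1[U_x\le1/V_{J,x}])_x$ with each entry independently retained with probability $e^{-\mu k}$. A maximizing entry survives with that probability, so
$$\mathbb E[F\mid J,n,W]\ge e^{-\mu k}\sum_S\Phi_J\big(W(S\mid\cdot)\big).$$
By (10), the sum lies in $[0,N]$. For fixed $W$, its average over a uniform $J$ is at least $N\Phi(V)$. Hence
$$\mathbb EF\ge(1-o(1))N\big(\Phi(V)-e^{-\Omega(H)}\big).$$
Substituting into (12) proves the lemma. ∎

## Appendix B. Proof of Lemma 2

Since $H/M$ is bounded, $\alpha M=\Theta(H)$. Eventually $\alpha\ge1/k$.

*Construction.* Choose $b\ge1$ with $(b+1)e^{-b}\le\eta$. Let $E$ be $0$ with probability $1-\alpha$, and a standard exponential variable otherwise. This distribution is familiar as the optimal input of the additive exponential noise channel [13]. Put
$$Y=\eta\lfloor E/\eta\rfloor\,\mathbf 1[E\le b].$$
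Then $(1-2\eta)\alpha\le\mathbb EY\le\alpha$.

Each column of $g$ consists of $M$ independent copies of $Y$, conditioned on having average at least $(1-3\eta)\alpha$. Different columns are independent. By Chebyshev's inequality, the conditioning event has probability $1-o(1)$.

By symmetry, each entry has mean between $(1-3\eta)\alpha$ and $(1+o(1))\alpha$. Hoeffding's inequality and a union bound over the $M=O(kH)$ rows give the required row averages with probability $1-o(1)$.

We prove two further properties, each with probability $1-o(1)$.

*Property (i): for some $k_0=\Theta(1/\alpha)$, the coordinatewise maximum of any $k_0$ columns has average at least $1-7\eta$.*

Put $\nu=\alpha/(1-\alpha)$. For $u\ge0$,
$$\begin{aligned}\mathbb E\big[e^{Y/(1-\alpha)}\mathbf 1[Y\le u]\big]&\le1-\alpha+\alpha\int_0^{u+\eta}e^{\nu s}ds+\alpha e^{-b}\\&=(1-\alpha)e^{\nu(u+\eta)}+\alpha e^{-b}\ \le\ (1-\alpha)e^{\nu(u+2\eta)}.\end{aligned}$$

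Let $w\ge0$ be a vector with average at most $1-7\eta$. Multiply these bounds over its coordinates, and apply Markov's inequality using the lower bound on the column average. A column lies below $w$ with probability at most
$$2(1-\alpha)^Me^{\nu M(1-5\eta)}e^{-\nu M(1-3\eta)}\le2e^{-H}e^{-2\eta\alpha M}.$$
Here we used $(1-\alpha)^M=e^{-H}$, which is where the value of $\alpha$ comes from.

Multiplied by $N$, this probability is eventually at most $e^{-\eta\alpha M}$. A maximum of columns takes at most $(1+b/\eta)^M$ values. With
$$k_0=\Big\lceil\frac{1+\log(1+b/\eta)}{\eta\alpha}\Big\rceil,$$
a union bound shows that (i) fails with probability at most $e^{-M}$.

*Property (ii): for a constant $c>0$, the supports of any $r$ columns cover at least a fraction $c\min\{\alpha r,1\}$ of the rows.*

Each support has size at least $h=\alpha M/(2b)$, and it is uniformly distributed given its size. Put $u=rh/(4M)$. For $u\le1$, the probability that some $r$ supports fit in $uM$ rows is at most
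$$N^r(e/u)^{uM}u^{rh}=\big(N(eu^3)^{h/4}\big)^r.$$
Since $\log N=O(h)$, this is at most $e^{-hr}$ whenever $u\le u_0$, for a small constant $u_0$. The sum of these bounds over $r\ge1$ tends to zero.

So the covered fraction is at least $\alpha r/(8b)$ for all $r\le\max\{1,\lfloor4u_0M/h\rfloor\}$. For larger $r$, passing to a subset shows that it is at least $u_0/2$. This proves (ii).

*Arbitrary weights.* Fix a matrix with all these properties. Order the columns so that $\lambda_1\ge\lambda_2\ge\cdots$, padding $\lambda$ with zeros if necessary. Let $\Gamma$ be the expectation in the lemma, and call a column *kept* if $U_x\le p$. Put
$$k_1=\lceil k_0/(\eta p)\rceil=O\big(1/(\alpha p)\big)=o(k).$$

By Markov's inequality for the waiting time, at least $k_0$ of the first $k_1$ columns are kept with probability at least $1-\eta$. Property (i) gives
$$\Gamma\ge(1-8\eta)\lambda_{k_1}.\tag{13}$$

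Next let $n(u)=\#\{x\le k_1:\lambda_x>u\}$. Nonzero entries of $g$ are at least $\eta$, and $\min\{\alpha r,1\}\ge1-(1-\alpha)^r$. Property (ii) gives
$$\Gamma\ge\eta c\int_0^\infty\big(1-(1-\alpha p)^{n(u)}\big)\,du\ge\frac{\eta c\,(1-e^{-1})}{k_1}\sum_{x\le k_1}\lambda_x.\tag{14}$$
The last step uses concavity in $n(u)$ and $\alpha pk_1\ge1$.

Combining (13) and (14),
$$1\le\sum_{x\le k_1}\lambda_x+k\lambda_{k_1}\le\Gamma\Big(o(k)+\frac k{1-8\eta}\Big).$$
Hence $\Gamma\ge(1-9\eta)/k$ eventually. ∎

## Appendix C. Proof of Lemma 3

*Construction.* Put
$$D=\lceil1/\eta\rceil,\qquad\xi=\sqrt{\frac{2(1-\eta)\epsilon}{1+1/D}},\qquad\pi=\xi/D,\qquad v_i=ik\pi\quad(1\le i\le D).$$
Eventually $2<v_i\le k$ for all $i$. Choose the entries of $V$ independently: each value $v_i$ has probability $\pi$, and the remaining probability is placed on $2$.

The mean of an entry is at most
$$2+\tfrac12k\xi^2(1+1/D)=2+(1-\eta)k\epsilon .$$
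Hoeffding's inequality and a union bound give the required row averages with probability $1-o(1)$.

*Every short list looks independent.* Say that row $j$ *hits* a set $I$ of pairs $(x,i)$ if $V_{j,x}=v_i$ for some $(x,i)\in I$. A random row hits $I$ with probability $p(I)\ge1-e^{-\pi|I|}$.

Put $r_0=\lceil\log(1/\eta)/\pi\rceil$. If $|I|=r\le r_0$, concavity gives $p(I)\ge(1-\eta)r/r_0$. By the Chernoff bound, the fraction of rows hitting $I$ is below $(1-\eta)p(I)$ with probability at most
$$\exp\big(-\eta^2(1-\eta)Mr/(2r_0)\big).$$

There are at most $(ND)^r$ such sets. Also $M/r_0=\Theta(M\sqrt\epsilon)$, which is much larger than $\log(ND)$. So with probability $1-o(1)$, no set of size at most $r_0$ fails.

A larger set contains a subset of size $r_0$, whose hitting probability is at least $1-\eta$. Therefore *every* set $I$ is hit by at least a fraction $(1-\eta)^2p(I)$ of the rows. Fix such a matrix with the required row averages.

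*The expected maximum.* For fixed $U$, $\lambda$ and $u>0$, apply this property to
$$I=\{(x,i):\lambda_xv_i>u,\ U_x\le1/v_i\}.$$
Integrating over $u$ and $U$ gives
$$\mathbb E\,\Phi_J(\lambda)\ge(1-\eta)^2\,\mathbb E\max_x\lambda_xY_x.$$
Here the $Y_x$ are independent. Each equals $v_i$ with probability $\pi/v_i=1/(ik)$, and equals $0$ otherwise.

The right side is convex and symmetric in $\lambda$, so equal weights on $k$ passwords minimize it. Moreover,
$$\Pr\Big[\max_{x\le k}Y_x\ge v_i\Big]\ge1-\exp\Big(-\sum_{l=i}^D\frac1l\Big)\ge1-\frac i{D+1}.$$
Consequently,
$$\frac1k\,\mathbb E\max_{x\le k}Y_x\ge\pi\sum_{i=1}^D\Big(1-\frac i{D+1}\Big)=\frac\xi2\ge(1-\eta)\sqrt{\epsilon/2}.$$
This proves the lemma. ∎
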